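\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[Non-convergence of Gradient Descent on Banach spaces]{Failure of \L ojasiewicz's convergence theorem for the $p$-Laplacian and for Gradient Descent on Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
By a theorem of \L ojasiewicz, bounded gradient trajectories of a real analytic function on a Euclidean space converge, and the same is true for Backtracking gradient descent (GD). Simon extended the theorem to analytic elliptic functionals. For degenerate problems, such as the $p$-Laplacian, the usual substitute for ellipticity is Browder's Class $(S)_+$, which Truong used in his study of Backtracking GD on Banach spaces.

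We show that \L ojasiewicz's theorem is false in this class. The simplest case of our result is the following.

{\bf Theorem.} For $u=(a,w)\in W^{1,4}([0,1],\R\times\mathbb{C})$, put $s=x+a(x)$ and
\begin{align*}
f(u)={}&\int_0^1\Big[(|u'|^2-s^2)^2+2s^2|a'|^2+2|sw'-(2+i)w|^2\Big]dx\\
&+(\im w(0))^2+(\re w(0))^4.
\end{align*}
This quartic polynomial is coercive and of Class $(S)_+$, and its minimisers form a circle. For a non-empty open set of initial points, both Backtracking GD and the $L^2$ gradient flow of $f$ (a parabolic $4$-Laplace system) have the whole circle as their set of cluster points.

There are such examples for every $p>2$, with polynomial lower order terms when $p$ is rational. There are also coercive quartic examples of Class $(S)_+$ on a Hilbert space. Moreover, every weakly compact and weakly connected subset of a separable Hilbert space, with more than one point, is the set of weak cluster points of Backtracking GD for a quartic polynomial on a larger Hilbert space, again for an open set of initial points.
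\end{abstract}
\maketitle

The first thing one asks of a minimisation method is that its iterates converge. For Backtracking Gradient Descent (GD) on $\R^d$, there are two general situations in which a bounded sequence of iterates does so. In the first, the function has at most countably many critical points \cite{truong-nguyen}. In the second, the function is real analytic and there is no restriction on its critical set. The latter result, due to Absil, Mahony and Andrews \cite{ama}, is the discrete form of \L ojasiewicz's theorem on gradient flows \cite{loj}. Smoothness alone is not enough: in the examples of Curry \cite{curry} and Palis and de Melo \cite{palis-demelo}, trajectories spiral forever towards a circle.

With applications to PDE in mind, Truong \cite{truong} studied the first situation on Banach spaces. This paper is about the second. We begin with the setting of \cite{truong}. Let $X$ be a real reflexive Banach space, and let $f:X\to\R$ be a $C^2$ function whose Hessian is bounded on bounded sets.

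{\bf Backtracking GD.} Fix hyper-parameters $0<\alpha,\beta<1$ and $\delta_0>0$. Given $u_j$, choose any $d_j\in X$ with $\|d_j\|=\|\nabla f(u_j)\|$ and $\langle\nabla f(u_j),d_j\rangle=\|d_j\|^2$, and put $u_{j+1}=u_j-\delta d_j$. Here $\delta$ is the largest element of $\{\beta^l\delta_0:l=0,1,\ldots\}$ which satisfies Armijo's condition
\[
f(u_j-\delta d_j)\le f(u_j)-\alpha\delta\|d_j\|^2.
\]
In the variant called Local Backtracking GD, one asks instead that $\delta L_j<\alpha$ and $\delta\|d_j\|<1+\|u_j\|$, where $L_j$ is the supremum of $\|\nabla^2f\|$ on the ball $B(u_j,1+\|u_j\|)$. Below, ``Backtracking GD'' means either version.

Two conditions are used in \cite{truong} to make up for the lack of compactness. The second is Browder's \cite{browder}, and it implies the first.

{\bf Condition C.} If $u_j\to u$ weakly and $\|\nabla f(u_j)\|\to0$, then $u$ is a critical point.

{\bf Class $(S)_+$.} If $u_j\to u$ weakly and $\limsup\langle\nabla f(u_j),u_j-u\rangle\le0$, then $u_j\to u$ strongly.

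We call $f$ coercive if its sublevel sets are bounded. A coercive function of Class $(S)_+$ satisfies the Palais--Smale condition. If it is also a polynomial, then it has both the compactness and the analyticity on which the finite dimensional theorem rests. The question is whether its trajectories converge.

The known positive results need more. Simon \cite{simon} proved convergence for analytic functionals which are elliptic, and the abstract versions of his theorem assume a Fredholm type property of the Hessian, see \cite{feehan-maridakis, haraux-jendoubi}. For quasilinear and degenerate equations there are results under further hypotheses, see \cite{chill-fiorenza, feireisl-simondon}. The energy $\int|\nabla u|^p$ with $p>2$, which is the model for Class $(S)_+$, is not elliptic where $\nabla u=0$.

On the negative side, the semilinear heat equations with non-convergent bounded solutions in \cite{polacik-rybakowski, polacik-simondon} have non-analytic nonlinearities. \L ojasiewicz's gradient {\it inequality} is known to fail in infinite dimensions, even for non-negative quadratic forms, see \cite[Section 10.1]{haraux-jendoubi} and \cite[Section 6]{rupp}. However, the gradient flow of such a form on a Hilbert space still converges. The closest result we know is by Park and Pego \cite{park-pego}. From specially constructed initial data, they obtain non-convergent bounded solutions of the nonlocal equation $\partial_tu=-h(u)+\int h(u)$, with $h$ cubic. This is formally an $L^2$ gradient flow, for an energy which contains no derivatives and gives no compactness. We do not know of an earlier analytic example which satisfies the Palais--Smale condition, or whose principal part is the $p$-Laplacian.

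{\bf The functional.} Fix a real number $p>2$ and even integers $k\ge2$ and $m\ge p$. Put
\[
\gamma=1+\frac{k}{p-2},\qquad c=\gamma+i,\qquad n=p(\gamma-1)=k+2\gamma-2.
\]
Let $X_p=W^{1,p}([0,1],\R\times\mathbb{C})$, with $\|u\|^p=\int_0^1(|u|^p+|u'|^p)dx$. For $u=(a,w)\in X_p$ we write $s=x+a(x)$, and define
\begin{align*}
\mathcal{L}&=|u'|^p-p\,s^{k-1}\re(\overline{cw}\,w')+\frac p2s^{k-2}|cw|^2+\Big(\frac p2-1\Big)|s|^n,\\
f_p(u)&=\int_0^1\mathcal{L}\,dx+P(w(0)),\qquad P(\zeta)=(\im\zeta)^2+(\re\zeta)^m.
\end{align*}
If $p$ is rational, we can choose $k$ so that $n$ is an even integer. Then every term other than $|u'|^p$ is a polynomial. For $p=m=4$ and $k=2$ we get the quartic in the abstract.

{\bf The parabolic system.} A solution of the $L^2$ gradient flow of $f_p$ is a map $u\in L^\infty_{loc}([0,\infty),X_p)\cap H^1_{loc}([0,\infty),L^2)$ such that, for almost every $t$,
\begin{equation}\label{EqFlow}
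(\partial_tu,\xi)_{L^2}=-\langle\nabla f_p(u),\xi\rangle\quad\mbox{for all }\xi\in X_p.
\end{equation}
For the quartic, where $c=2+i$, this is the system
\begin{align*}
\tfrac14\partial_ta&=(|u'|^2a')'+\re(\overline{cw}\,w')-s^3,\\
\tfrac14\partial_tw&=(|u'|^2w'-csw)'+\bar csw'-5w,
\end{align*}
with its natural boundary conditions.

Here is our result. Since a non-empty open set is not shy in the sense of \cite{hunt-etal}, the behaviour it describes cannot be removed by choosing the initial point generically.

\begin{theorem}\label{TheoremMain}
Let $p>2$.

1) The function $f_p$ is non-negative, coercive and of Class $(S)_+$. It is $C^2$, with Hessian bounded on bounded sets. Its set of minimisers is the circle $\mathcal{S}=\{(0,zx^c/c):z\in\mathbb{C},\ |z|=1\}$.

2) Fix any equivalent norm on $X_p$ and any hyper-parameters. There is an open set $U\subset X_p$, whose closure contains $\mathcal{S}$, such that every Backtracking GD sequence for $f_p$ starting in $U$ is relatively compact and has $\mathcal{S}$ as its set of cluster points. In particular, it does not converge, even weakly.

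3) Equation (\ref{EqFlow}) has a solution for every initial value in $X_p$. There is an open set $U\subset X_p$, whose closure contains $\mathcal{S}$, such that every solution starting in $U$ is relatively compact in $X_p$ and has $\mathcal{S}$ as its set of cluster points for $t\to\infty$.

4) Let $Z$ be a separable real Hilbert space. Let $K\subset Z$ be compact and connected in the weak topology, with more than one point. There is a continuous polynomial $g\ge0$ of degree $4$ on the Hilbert space $\R^2\times L^2(0,1)\times Z$ which satisfies Condition C and has the following property. For any hyper-parameters, there is a non-empty open set of initial points from which the trajectories of Backtracking GD and of the flow $\partial_tu=-\nabla g(u)$ are bounded and have $\{0\}\times K$ as their set of weak cluster points. They are relatively compact if $K$ is strongly compact.

5) If $\dim Z<\infty$, then after adding one real variable the polynomial in 4) can be made coercive and of Class $(S)_+$. The set of cluster points is then the graph of a continuous function on $K$.
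\end{theorem}

The idea is as follows. The integral in $f_p$ vanishes on the functions $a=b$, $w=z(x+b)^c/c$, where $b>0$ and $|z|=1$. For these, $w(0)=zb^{\gamma}e^{i\log b}/c$. The first term of $P$ keeps $w(0)$ almost real, and the much smaller second term drives $b$ to $0$. Hence $z$ has to turn forever. Thus the spiral valley of \cite{curry, palis-demelo} is produced here by polynomial data. We first make precise what we need from such a valley.

{\bf Valleys.} Let $f\ge0$ be $C^2$ on $X$, with Hessian bounded on bounded sets, and let $\|\cdot\|_0\le\|\cdot\|$ be a second norm. Suppose we are given a bounded linear functional $b$ on $X$, numbers $\rho>0$ and $2<N_1<N_2$, and a bounded curve $\Gamma(\tau)\in X$, $0<\tau\le1$, which is Lipschitz as a function of $\log\tau$. For $0<\epsilon\le1$ define the open sets
\begin{align*}
V_\epsilon&=\{u:\ 0<b(u)<\epsilon,\ \ f(u)<b(u)^{N_1},\ \ \|u-\Gamma(b(u))\|<\rho\},\\
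U_\epsilon&=\{u\in V_\epsilon:\ f(u)<b(u)^{N_2}\}.
\end{align*}
We say that $f$ has a valley along $\Gamma$ if all the sets $U_\epsilon$ are non-empty and the following hold.

(V1) $\sup_{u\in V_\epsilon}\|u-\Gamma(b(u))\|\to0$ as $\epsilon\to0$.

(V2) For some $0<\nu<1$ and all small $\epsilon$, we have $\|\nabla f\|\ge f^{1-\nu}$ on $V_\epsilon\setminus U_\epsilon$.

(V3) For all small $\epsilon$ and all $0<\epsilon'<\epsilon$, $\|\nabla f\|$ is bounded away from $0$ on $V_\epsilon\setminus V_{\epsilon'}$.

(V4) For each $\theta>1$, the $\|\cdot\|_0$-diameter of $\Gamma([\tau^\theta,\tau])$ stays away from $0$ as $\tau\to0$.

We say that a trajectory (a sequence or a curve) {\it follows} $\Gamma$ if it is bounded, has the same strong cluster points and the same weak cluster points as $\Gamma(\tau)$ for $\tau\to0$, and is relatively compact whenever $\Gamma$ is.

\begin{lemma}\label{LemmaValley}
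Assume that $f$ has a valley along $\Gamma$. For each of the following classes of trajectories, there is $\epsilon>0$ such that every trajectory in the class which starts in $U_\epsilon$ follows $\Gamma$.

a) For a fixed $\sigma>0$, the sequences with $\liminf\|\nabla f(u_j)\|=0$ and
\begin{equation}\label{EqDescent}
\begin{split}
f(u_j)-f(u_{j+1})&\ge\sigma\|\nabla f(u_j)\|\,\|u_{j+1}-u_j\|_0,\\
\|\nabla f(u_j)\|&\ge\sigma\|u_{j+1}-u_j\|.
\end{split}
\end{equation}

b) The Backtracking GD sequences, for fixed hyper-parameters and a fixed equivalent norm.

c) The continuous curves $u:[0,\infty)\to X$ for which there is a measurable function $\varphi$, with $\varphi(t)\ge\|\nabla f(u(t))\|$ almost everywhere, such that for all $t<t'$
\[
\|u(t')-u(t)\|_0\le\int_t^{t'}\varphi,\qquad f(u(t))-f(u(t'))=\int_t^{t'}\varphi^2.
\]
\end{lemma}

\begin{proof}
A short steepest descent step cannot make $f$ negative. Hence, on every bounded set,
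\begin{equation}\label{EqSqrt}
\|\nabla f\|\le C\sqrt f.
\end{equation}

a) Write $b_j=b(u_j)$. The set $V_1$ is bounded, so (\ref{EqDescent}) and (\ref{EqSqrt}) give, whenever $u_j\in V_1$,
\begin{equation}\label{EqStep}
\|u_{j+1}-u_j\|\le Cb_j^{N_1/2},\qquad|b_{j+1}/b_j-1|\le Cb_j^{N_1/2-1}.
\end{equation}
Fix $1<\theta<N_2/N_1$. By (V4), (V1) and (\ref{EqStep}), we can choose $\omega>0$ and then $0<\epsilon_1<1$ such that (V2) and (V3) hold for $\epsilon_1$, and such that:

i) For $\tau<\epsilon_1$, the $\|\cdot\|_0$-diameter of $\Gamma([\tau^\theta,\tau])$ is greater than $3\omega$, and $(2\tau)^{N_2}\le\tau^{\theta N_1}$.

ii) If $u_j\in V_{\epsilon_1}$, then $1/2\le b_{j+1}/b_j\le2$, $\|u_{j+1}-\Gamma(b_{j+1})\|<\rho$, and $\|u_j-\Gamma(\tau)\|\le\omega$ for all $\tau$ between $b_j$ and $b_{j+1}$.

By (V3) and (\ref{EqSqrt}), $f$ has a positive lower bound on $V_{\epsilon_1}\setminus V_{\epsilon_1/2}$. Choose $\epsilon<\epsilon_1$ such that $\epsilon^{N_2}$ is less than this bound and $\epsilon^{\nu N_2}\le\nu\sigma\omega$. Let $u_0\in U_\epsilon$. We show by induction, using only (\ref{EqDescent}), that the sequence stays in $V_{\epsilon_1}$.

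Assume that $u_0,\ldots,u_j\in V_{\epsilon_1}$. Since $f(u_j)<\epsilon^{N_2}$, we have $b_j<\epsilon_1/2$, and so $0<b_{j+1}<\epsilon_1$. By ii), it remains to prove $f(u_{j+1})<b_{j+1}^{N_1}$. Let $j_0\le j$ be the last index with $u_{j_0}\in U_{\epsilon_1}$, and put $\tau=b_{j_0+1}$. For $j_0<l\le j$, the concavity of $t^\nu$ and (V2) give \L ojasiewicz's length estimate
\[
f(u_l)^\nu-f(u_{l+1})^\nu\ge\nu f(u_l)^{\nu-1}\big(f(u_l)-f(u_{l+1})\big)\ge\nu\sigma\|u_{l+1}-u_l\|_0.
\]
So $\{u_{j_0+1},\ldots,u_{j+1}\}$ has $\|\cdot\|_0$-diameter at most $\omega$. Suppose that $b_{j+1}\le\tau^\theta$. Then each point of $[\tau^\theta,\tau]$ lies between $b_l$ and $b_{l+1}$ for some $j_0<l\le j$. By ii), $\Gamma([\tau^\theta,\tau])$ has $\|\cdot\|_0$-diameter at most $3\omega$, which contradicts i). Therefore $b_{j+1}>\tau^\theta$, and
\[
f(u_{j+1})\le f(u_{j_0})<(2\tau)^{N_2}\le\tau^{\theta N_1}<b_{j+1}^{N_1}.
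\]
This completes the induction.

Now we use $\liminf\|\nabla f(u_j)\|=0$. By (V3), $\liminf b_j=0$, so the non-increasing sequence $f(u_j)$ tends to $0$. Then $\nabla f(u_j)\to0$ by (\ref{EqSqrt}), and $b_j\to0$ by (V3). Finally, $b_{j+1}/b_j\to1$ by (\ref{EqStep}), and $\|u_j-\Gamma(b_j)\|\to0$ by (V1). As $\Gamma$ is Lipschitz in $\log\tau$, the sequence follows $\Gamma$. By (V4), it has no strong limit.

b) In both versions, a step with learning rate $\delta\le\delta_0$ decreases $f$ by at least $\min\{\alpha,1/2\}\delta\|d_j\|^2$. So (\ref{EqDescent}) holds, with $\sigma$ depending only on the hyper-parameters and the norm. By the induction in a), the sequence is bounded. The learning rates are then bounded away from $0$, because the Hessian is bounded on bounded sets. Hence $\sum\|d_j\|^2<\infty$, and a) applies.

c) Put $t_0=0$. Given $t_j$, put $u_j=u(t_j)$, and let $t_{j+1}\in[t_j,t_j+1]$ be maximal such that on $[t_j,t_{j+1}]$ we have
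\[
\|u(t)-u_j\|\le\|\nabla f(u_j)\|\le2\|\nabla f(u(t))\|.
\]
Then (\ref{EqDescent}) holds with $\sigma=1/2$, and $\sum(t_{j+1}-t_j)\|\nabla f(u_j)\|^2\le4f(u_0)$. If $\liminf\|\nabla f(u_j)\|$ were positive, $t_j$ would have a finite limit, and continuity of $u$ at that limit would contradict the maximality of $t_{j+1}$ for large $j$. So a) applies to $\{u_j\}$. This sequence has no strong limit, which forces $t_j\to\infty$. Since $\|u(t)-u_j\|\le\|\nabla f(u_j)\|\to0$ on $[t_j,t_{j+1}]$, the curve also follows $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoremMain}]
In parts 1) to 3) we write $f=f_p$ and $I(u)=\int_0^1\mathcal{L}\,dx$.

1) We have $\mathcal{L}=|u'|^p+B(x,u)\cdot u'+G(x,u)$, where $B$ is a polynomial and $G$ is $C^2$ (note that $n>k\ge2$). Since $p>2$ and $X_p$ embeds compactly in $C([0,1])$, the function $f$ is $C^2$, with Hessian bounded on bounded sets.

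If $u_j\to u$ weakly, then $u_j\to u$ uniformly. So the contributions of $B$, $G$ and $P$ to $\langle\nabla f(u_j),u_j-u\rangle$ tend to $0$. Class $(S)_+$ now follows from the standard inequality
\[
(|\xi_1|^{p-2}\xi_1-|\xi_2|^{p-2}\xi_2)\cdot(\xi_1-\xi_2)\ge C^{-1}|\xi_1-\xi_2|^p.
\]

Completing the square, we get
\begin{equation}\label{EqSquares}
\begin{split}
\mathcal{L}={}&\Big[|u'|^p-\frac p2s^k|u'|^2+\Big(\frac p2-1\Big)|s|^n\Big]\\
&+\frac p2s^k|a'|^2+\frac p2s^{k-2}|sw'-cw|^2.
\end{split}
\end{equation}
By Young's inequality the bracket is non-negative, and it vanishes exactly when $|u'|=|s|^{\gamma-1}$. Hence $I\ge0$, $f\ge0$, and $f=0$ on $\mathcal{S}$. Conversely, let $f(u)=0$. Then almost everywhere $|u'|=|s|^{\gamma-1}$ and $sa'=0$, so $a$ is constant. Also $sw'=cw$, so $|cw|=|s|^\gamma$. As $w(0)=0$, we get $a=0$, and then $u\in\mathcal{S}$.

For coercivity, let $u$ range over a sublevel set, and put $M=\max|s|$. The value $w(0)$ is bounded. Since $s'=1+a'$, (\ref{EqSquares}) shows that the oscillation of $s^{1+k/2}$ is at most $C(1+M^{k/2})$. So if $M$ is large, then $|s|\ge M/2$ everywhere. In this case $a'$ and $w'-cw/s$ are bounded in $L^2$, and by Gronwall's inequality so is $u'$. The integral of the bracket is then at least $C^{-1}M^n-CM^k$. As $n>k$, it follows that $M$ is bounded. The bracket now bounds $u'$ in $L^p$, and so $u$ is bounded in $X_p$.

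2) We show that $f$ has a valley, where $\|\cdot\|_0$ is the $L^2$ norm and
\begin{gather*}
b(u)=a(0),\qquad N_1=n+\tfrac32,\qquad N_2=n+2,\\
\Gamma(\tau)=(0,\tau^{-i}x^c/|c|),\qquad\rho=\|\Gamma(1)\|.
\end{gather*}
The curve $\Gamma$ runs around $\mathcal{S}$ periodically in $\log\tau$, so (V4) holds. Consider $u^\tau=(\tau,\tau^{-i}(x+\tau)^c/|c|)$. By (\ref{EqSquares}), $I(u^\tau)=0$, so $f(u^\tau)\le\tau^{m\gamma}\le\tau^{n+p}$. Also $\|u^\tau-\Gamma(\tau)\|\to0$. Hence each $U_\epsilon$ contains $u^\tau$ for all small $\tau$, and its closure contains $\mathcal{S}$. By Lemma \ref{LemmaValley} b), it remains to check (V1), (V2) and (V3).

Let $u\in V_\epsilon$ with $\epsilon$ small. Write $b=a(0)$, $\chi=\min\{1/4,N_1/p\}$ and $\eta=b^\chi$. Then
\begin{equation}\label{EqEta}
f(u)^{1/2}\le\eta\,b^{(n+1)/2},\qquad f(u)^{1/p}\le\eta.
\end{equation}
The constants $C$ below do not depend on $u$, and $o(1)$ refers to $b\to0$, uniformly in $u$.

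{\it Step 1: uniform estimates.} Let $[0,x_0]\subset[0,1]$ be the maximal interval on which $s\ge(x+b)/2$. By (\ref{EqSquares}), (\ref{EqEta}) and the Cauchy--Schwarz inequality,
\[
\int_0^{x_0}|a'|\le Cf(u)^{1/2}\Big(\int_0^{x_0}s^{-k}\Big)^{1/2}\le C\eta\,b^{(n+2-k)/2}=C\eta\,b^\gamma\le C\eta\,b.
\]
Hence $x_0=1$, $|a-b|\le C\eta b$, and $\int_0^1|a'|/s\le C\eta$.

The function $q=cws^{-c}$ satisfies
\[
q'=cs^{-c-1}(sw'-cw)-c\,\frac{a'}{s}\,q.
\]
By (\ref{EqSquares}), the $L^1$ norm of the first term on the right is at most
\[
Cf(u)^{1/2}\Big(\int_0^1s^{-2\gamma-k}\Big)^{1/2}\le Cf(u)^{1/2}b^{-(n+1)/2}\le C\eta.
\]
So $|q-q(0)|\le C\eta(1+|q(0)|)$ by Gronwall's inequality.

Put $T=|u'|s^{1-\gamma}$ and $\phi(T)=T^p-\frac p2T^2+\frac p2-1$. On $[0,\infty)$ the only zero of $\phi\ge0$ is $T=1$, and $\phi''(1)=p(p-2)>0$. Hence $\phi(T)\ge C^{-1}(T-1)^2$, and (\ref{EqSquares}) gives
\[
\mathcal{L}\ge s^n\Big[\phi(T)+\frac p2(T-|q|)^2\Big]\ge C^{-1}s^n(|q|-1)^2.
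\]
Therefore $\big||q|-1\big|\le C\eta$ at some point of $[1/2,1]$. Together with the bound on $q-q(0)$, this allows us to write
\begin{equation}\label{EqPolar}
w=ze^{\lambda}s^c/c,\qquad|z|=1,\qquad\sup|\lambda|\le C\eta,\qquad\lambda(0)\in\R,
\end{equation}
where $z$ is a constant and $\lambda\in W^{1,p}([0,1],\mathbb{C})$.

{\it Step 2: a normal form.} Define $Y=(\mu,A,D)$, with values in $\R\times\R\times\mathbb{C}$, by
\[
\mu=\re\lambda,\qquad A=a's^{1-\gamma},\qquad D=\frac{sw'}{cw}-1=a'+\frac{s\lambda'}{c}.
\]
Note that $|a'|\le C|A|$. We have $T^2=A^2+e^{2\mu}|1+D|^2$ and $\mathcal{L}=s^nF(Y)$, where
\begin{align*}
F(Y)&=\phi(T)+\frac p2\big(A^2+e^{2\mu}|D|^2\big)\\
&=T^p-pe^{2\mu}(1+\re D)+\frac p2e^{2\mu}+\frac p2-1.
\end{align*}
We claim that there is $\mu_0>0$ such that, for all $Y$ with $|\mu|\le\mu_0$,
\begin{equation}\label{EqF}
|Y|^p\le CF,\qquad|Y|\,|\nabla_{A,D}F|\le CF,\qquad F\le C\,Y\cdot\nabla F.
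\end{equation}
Near $Y=0$ this holds because $F$ is smooth there, and its Taylor expansion begins with the positive definite form
\[
\frac{p(p-2)}2(\mu+\re D)^2+\frac p2(A^2+|D|^2).
\]
For large $|Y|$ and $|\mu|\le1/2$, it holds because $T$ is comparable to $|Y|$, $F=T^p+O(T)$, $\nabla_{A,D}F=O(T^{p-1})$, and $Y\cdot\nabla F\ge p(1-|\mu|)T^p-CT^{p-1}$. There remains a compact annulus. The function $F(0,\cdot,\cdot)$ is convex and vanishes only at the origin, so $Y\cdot\nabla F\ge F>0$ at the points of the annulus with $\mu=0$. By compactness, (\ref{EqF}) holds on the annulus when $\mu_0$ is small. This proves the claim.

By (\ref{EqPolar}), the claim applies to our $Y$. Since $n=p(\gamma-1)$, its first inequality gives $\|s^{\gamma-1}Y\|_{L^p}\le CI(u)^{1/p}\le C\eta$. Hence
\begin{equation}\label{EqLp}
\|a'\|_{L^p}+\|s^{\gamma-1}D\|_{L^p}+\|s^\gamma\lambda'\|_{L^p}\le C\eta.
\end{equation}

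{\it Step 3: proof of (V1).} We have $w'=ze^\lambda s^{c-1}(1+D)$, $|s-x|\le Cb$ and $u(0)=o(1)$. So (\ref{EqPolar}) and (\ref{EqLp}) give $\|u-(0,zx^c/c)\|=o(1)$. Put
\[
\zeta=w(0)=e^{\lambda(0)}b^\gamma\,zb^i/c.
\]
As $n+1>2\gamma$, we have $|\im\zeta|\le f(u)^{1/2}\le\eta b^\gamma$. Therefore
\begin{equation}\label{EqLock}
C^{-1}b^\gamma\le|\re\zeta|\le Cb^\gamma,\qquad|\im\zeta|\le C\eta|\re\zeta|,
\end{equation}
and $z/c=\pm b^{-i}/|c|+O(\eta)$. Thus $u=\pm\Gamma(b)+o(1)$ in $X_p$. The condition $\|u-\Gamma(b)\|<\rho$ excludes the minus sign.

{\it Step 4: proof of (V2) and (V3).} Put $\kappa=\lambda(0)/\gamma$ and $h=a-b-\kappa b$, so that $h'=a'$ and $|h/s|\le C\eta$. Consider the variation of $u$ which replaces $a$ by $a+th$ and $\lambda$ by $\lambda+t(\lambda+i\kappa)$, with $w$ given by the first formula in (\ref{EqPolar}). Its velocity at $t=0$ is
\[
\xi=\big(h,\ (\lambda+i\kappa+ch/s)w\big).
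\]
The second component vanishes at $x=0$, since $\gamma\kappa+i\kappa-c\kappa=0$. Its derivative in $x$ is
\[
(\lambda+i\kappa+ch/s)w'+\Big(\lambda'+\frac{ca'}s-\frac{ch(1+a')}{s^2}\Big)w.
\]
As $|w|\le Cs^\gamma$ and $\gamma>1$, (\ref{EqLp}) shows that $\|\xi\|\le C\eta$.

Writing a dot for the derivative at $t=0$, we have
\[
\dot\mu=\mu,\qquad\dot A=A+(1-\gamma)\frac hsA,\qquad\dot D=D+\frac hs(D-a').
\]
So by (\ref{EqF}), almost everywhere,
\[
\dot{\mathcal{L}}\ge s^n\big(Y\cdot\nabla F-C\eta|Y|\,|\nabla_{A,D}F|-C\eta F\big)\ge C^{-1}\mathcal{L}.
\]
The boundary term does not change to first order. Hence $\langle\nabla f(u),\xi\rangle\ge C^{-1}I(u)$, and
\begin{equation}\label{EqI}
I(u)\le C\eta\|\nabla f(u)\|.
\end{equation}

Next, $I$ is invariant under rotations of $w$, and $m\ge4$. So
\[
\langle\nabla f(u),(0,iw)\rangle=\big(2-m(\re\zeta)^{m-2}\big)\re\zeta\,\im\zeta=(2+o(1))\re\zeta\,\im\zeta.
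\]
With (\ref{EqLock}), this gives $(\im\zeta)^2\le C\eta\|\nabla f(u)\|$. Adding (\ref{EqI}) and $(\re\zeta)^m\le Cb^{n+p}$, we obtain
\[
f(u)\le Cb^\chi\|\nabla f(u)\|+Cb^{n+p}.
\]
If $u\notin U_\epsilon$, then $b^{n+2}\le f(u)$, so the last term is at most $f(u)/2$. It follows that $\|\nabla f(u)\|\ge C^{-1}f(u)^{1-\chi/N_2}$. This proves (V2), with $\nu=\chi/(2N_2)$.

Finally, let $u_j\in V_\epsilon$ and $\nabla f(u_j)\to0$. By (\ref{EqI}), $I(u_j)\to0$, and (\ref{EqSqrt}) applied to $I$ gives $\nabla I(u_j)\to0$. Testing with constant functions, we get $\nabla P(w_j(0))\to0$, and so $w_j(0)\to0$. By (\ref{EqLock}), $b(u_j)\to0$. This proves (V3).

3) Existence follows from Galerkin's method. Take increasing finite dimensional subspaces $E_l\subset X_p$ which contain the initial value and have dense union. Let $u_l$ be the gradient flow of $f|_{E_l}$ for the $L^2$ inner product. By the energy identity and coercivity, $u_l$ is bounded in $L^\infty([0,\infty),X_p)$ and $\partial_tu_l$ is bounded in $L^2([0,\infty),L^2)$. After passing to a subsequence, for every $t_*<\infty$, $u_l$ converges to a map $u$ uniformly on $[0,t_*]\times[0,1]$ and weakly in $L^p([0,t_*],X_p)\cap H^1([0,t_*],L^2)$.

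Choose $E_l$-valued maps $\tilde u_l\to u$ in $L^p([0,t_*],X_p)$. Testing the equation for $u_l$ with $u_l-\tilde u_l$, we get
\[
\int_0^{t_*}\langle\nabla f(u_l),u_l-u\rangle\,dt\to0.
\]
The argument for Class $(S)_+$, integrated in $t$, shows that $u_l\to u$ strongly in $L^p([0,t_*],X_p)$. So we can pass to the limit, and $u$ solves (\ref{EqFlow}).

Now let $u$ be any solution. In view of the valley found in 2), it suffices to show that $u$ is as in Lemma \ref{LemmaValley} c), with $\varphi=\|\partial_tu\|_{L^2}$. Only the energy identity and the continuity in $X_p$ need proof.

On a bounded time interval, $u$ stays in a closed ball $\mathcal{B}\subset X_p$. Let $v,v+h\in\mathcal{B}$. The uniform convexity of $|\cdot|^p$, the convexity of $P$, and Taylor's formula for $B$ and $G$ give
\begin{align*}
&f(v+h)-f(v)-\langle\nabla f(v),h\rangle\\
&\qquad\ge C^{-1}\|h'\|_{L^p}^p-C\int_0^1\big(|h||h'|+|h|^2(1+|v'|)\big)dx.
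\end{align*}
The last integral is at most $C\|h\|_{L^2}(\|h\|_{L^2}+\|h'\|_{L^p})$. By Young's inequality,
\begin{equation}\label{EqSemi}
f(v+h)-f(v)\ge\langle\nabla f(v),h\rangle-C\|h\|_{L^2}^{p/(p-1)}.
\end{equation}

We use \cite[Theorem 1.2.5]{ags}. It says that if $f$ is lower semicontinuous on a complete metric space, then its variation along an absolutely continuous curve is at most the integral of the speed times the global slope
\[
\sup_{\tilde v\ne v}\frac{(f(v)-f(\tilde v))^+}{d(v,\tilde v)}.
\]
We apply this to $\mathcal{B}$ with the $L^2$ metric. By (\ref{EqFlow}) and (\ref{EqSemi}), the global slope at $u(t)$ is at most $\varphi(t)+C$ for almost every $t$. As $\varphi\in L^2_{loc}$, the function $f(u(t))$ is locally absolutely continuous. Applying (\ref{EqSemi}) to positive and negative increments of $t$, we see that its derivative is $-\varphi^2$ almost everywhere. This is the energy identity.

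The curve $u$ is weakly continuous in $X_p$, and all terms of $f$ other than $\int|u'|^p$ are weakly sequentially continuous. Hence $\|u'(t)\|_{L^p}$ is continuous in $t$. By the uniform convexity of $L^p$, the curve is strongly continuous.

4) We first construct a curve in $Z$. On a closed ball containing $K$, the weak topology is induced by a norm $\|\cdot\|_w$. (If $K$ is strongly compact, then it is strongly connected, and we take $\|\cdot\|_w=\|\cdot\|$ instead.) Fix $z_0\ne z_1$ in $K$. Since $K$ is compact and connected, for each $l\ge1$ there is a polygonal loop $\pi_l$, based at $z_0$ and passing through $z_1$, whose vertices form a $1/l$-net in $K$ and whose edges are shorter than $1/l$, both for $\|\cdot\|_w$.

Let $l(j)\to\infty$ so slowly that the length of $\pi_{l(j)}$ in $Z$ is $o(j)$. Define $\psi:(0,1]\to Z$ by letting $\psi(\tau)$ run through $\pi_{l(j)}$ at constant speed while $-\log\tau$ runs through $[j^2,(j+1)^2]$. Then $\psi$ is bounded and Lipschitz in $\log\tau$, and its set of weak cluster points is $K$. It is relatively compact if $K$ is strongly compact. Its speed in $\log\tau$ tends to $0$, so
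\begin{equation}\label{EqSlow}
\lim_{\tau\to0}\|\psi(r\tau)-\psi(\tau)\|=0\quad\mbox{for every }r>0.
\end{equation}

For real $v\in L^2(0,1)$, define
\[
\ell(v)=\int_0^1x^{-1/4}v(x)\,dx,\qquad\Lambda v=\int_0^1x^{-1/4}v(x)\psi(x)\,dx\in Z.
\]
The operator $\Lambda$ is Hilbert--Schmidt, hence compact. For $u=(b,y,v,z)\in\R^2\times L^2(0,1)\times Z$, put
\begin{gather*}
R_1=y-b^2,\qquad R_2=(x+b)v-y,\qquad R_3=\ell(v)z-\Lambda v,\\
g(u)=R_1^2+\|R_2\|^2+\|R_3\|^2+y^4+\|v\|^4.
\end{gather*}

We check Condition C. If $u_j\to u$ weakly, then the compactness of $\ell$ and $\Lambda$ gives
\begin{equation}\label{EqSv}
\begin{split}
&\langle\nabla_vg(u_j),v_j-v\rangle\\
&\qquad=2\|(x+b)(v_j-v)\|^2+4\|v_j\|^2\|v_j-v\|^2+o(1)\\
&\qquad\ge4\|v_j-v\|^4+o(1).
\end{split}
\end{equation}
Assume also that $\nabla g(u_j)\to0$. Then $v_j\to v$ strongly. If $\ell(v)\ne0$, the formula $\nabla_zg=2\ell(v)R_3$ shows that $z_j\to z$ strongly. If $\ell(v)=0$, then $\ell(v_j)z_j\to0$ strongly. In both cases $R_3(u_j)\to R_3(u)$ strongly. It follows that $\nabla g(u_j)\to\nabla g(u)$ weakly, and so $\nabla g(u)=0$.

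Next we show that $g$ has a valley, for the coordinate $b$ and
\[
\|\cdot\|_0=\|\cdot\|,\quad N_1=\tfrac{16}3,\quad N_2=\tfrac{17}3,\quad\rho=1,\quad\Gamma(\tau)=(0,0,0,\psi(\tau)).
\]
For small $\tau$, the interval $[\tau^\theta,\tau]$ carries a complete loop, so (V4) holds. Put $v_b=b^2/(x+b)$, so that $\|v_b\|^2=b^3/(1+b)$. Substituting $x=br$, and using (\ref{EqSlow}) and dominated convergence, we get for $b\to0$
\begin{align*}
\ell(v_b)&=b^{7/4}\Big(\int_0^\infty\frac{r^{-1/4}}{1+r}\,dr+o(1)\Big),\\
\Lambda v_b&=\ell(v_b)\big(\psi(b)+o(1)\big).
\end{align*}
At the point $(b,b^2,v_b,\Lambda v_b/\ell(v_b))$ we have $g\le2b^6$. So every $U_\epsilon$ is non-empty.

Let $u\in V_\epsilon$ with $\epsilon$ small, and put $\eta=b^{1/6}$. Each $R_l$ has norm at most $\eta b^{5/2}$. We have $v=v_b+e$, where $e=(R_1+R_2)/(x+b)$. Since $\|x^{-1/4}/(x+b)\|\le Cb^{-3/4}$,
\[
\|e\|\le2\eta b^{3/2},\qquad|\ell(e)|+\|\Lambda e\|\le C\eta b^{7/4}.
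\]
Thus $\ell(v)\ge C^{-1}b^{7/4}$, and $z=(\Lambda v+R_3)/\ell(v)=\psi(b)+o(1)$. This is (V1).

For (V2), consider
\[
\xi=\Big(0,\ R_1,\ e,\ \frac{R_3+\Lambda e-\ell(e)z}{\ell(v)}\Big),\qquad\|\xi\|\le C\eta.
\]
The derivative of each $R_l$ in the direction $\xi$ equals $R_l$. Both $y^4+\|v\|^4$ and its derivative in this direction are $O(b^6)$. Hence $\langle\nabla g(u),\xi\rangle=2g(u)+O(b^6)$. If $g(u)\ge b^{17/3}$, this is at least $g(u)$, and so $\|\nabla g(u)\|\ge C^{-1}g(u)^{1-1/34}$. This gives (V2), with $\nu=1/68$.

For (V3), consider
\[
\tilde\xi=\Big(b,\ 2b^2,\ \tilde v,\ \frac{\Lambda\tilde v-\ell(\tilde v)z}{\ell(v)}\Big),\qquad\tilde v=2v_b-\frac b{x+b}\,v.
\]
The derivative of each $R_l$ in the direction $\tilde\xi$ is $0$. Moreover, $y>0$ and
\[
\langle v,\tilde v\rangle\ge2\langle v,v_b\rangle-\|v\|^2=\|v_b\|^2-\|e\|^2\ge b^3/2.
\]
So $\langle\nabla g(u),\tilde\xi\rangle\ge C^{-1}b^6$. As $\tilde\xi$ is bounded on $V_\epsilon\setminus V_{\epsilon'}$, (V3) follows.

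The gradient flow of $g$ exists for all $t\ge0$, because $\|u(t)-u(0)\|^2\le t\,g(u(0))$ and $\nabla g$ is Lipschitz on bounded sets. Parts b) and c) of Lemma \ref{LemmaValley} now give the assertion.

5) Choose $M$ with $M^2\ge4+\sup\|\psi\|^2$. Add a real variable $q$, and replace $g$ by $g+R_4^2$, where $R_4=\|z\|^2+q^2-M^2$. On a sublevel set, $y$, $v$, $z$ and $q$ are bounded, and then so is $b$. All variables other than $v$ are finite dimensional, so (\ref{EqSv}) gives Class $(S)_+$.

Give $\Gamma(\tau)$ the new coordinate $(M^2-\|\psi(\tau)\|^2)^{1/2}\ge2$. Solving $R_4=0$ at the points exhibited in 4) shows that the sets $U_\epsilon$ are non-empty. On $V_\epsilon$ we have $q>1$ and $|R_4|\le\eta b^{5/2}$, so (V1) still holds, as does (V4). Since $\partial_qR_4=2q>2$, we can give $\xi$ and $\tilde\xi$ a $q$-component such that the derivative of $R_4$ along them is $R_4$ and $0$ respectively. The bounds on their norms keep the same form, and (V2) and (V3) follow as before. By Lemma \ref{LemmaValley}, the set of cluster points is the graph of $(M^2-\|z\|^2)^{1/2}$ over $K$.
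\end{proof}

{\bf Remarks:}

1) Degree $4$ is the lowest possible for a coercive example. A coercive polynomial of smaller degree is a strongly convex quadratic, and its minimising sequences converge.

2) If a Backtracking GD sequence on a separable Hilbert space is bounded, then its steps tend to $0$. Its set of weak cluster points is therefore weakly compact and connected, as in part 3 of the main theorem of \cite{truong}. Part 4) of Theorem \ref{TheoremMain} shows that there is no further restriction on the shape of this set, even for quartic polynomials satisfying Condition C.

3) The line search plays no special role. The first inequality in (\ref{EqDescent}), with $\|\cdot\|_0=\|\cdot\|$, is the descent condition of \cite{ama}. By Lemma \ref{LemmaValley} a), on a suitable open set, any method which satisfies (\ref{EqDescent}) and drives the gradient to $0$ fails to converge on our examples.

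4) The restriction of the quartic $f_4$ to a finite dimensional subspace, such as a finite element space, is a coercive polynomial. Its gradient flow and its Backtracking GD sequences converge, by \cite{loj, ama}. Thus every Galerkin discretisation converges while the original problem does not.

5) On $\mathcal{S}$ we have $|u'|=x^{\gamma-1}$. So the Euler--Lagrange system, linearised at a minimiser, is elliptic except at the single point $x=0$. Losing Simon's ellipticity hypothesis at one point is therefore enough to destroy his conclusion, even though $\mathcal{L}$ is strictly convex in $u'$.

6) We do not claim uniqueness for (\ref{EqFlow}); part 3) holds for all solutions. Our examples are systems of three real equations, with first order terms and natural boundary conditions. They do not decide whether bounded solutions of the scalar equation $\partial_tu=\Delta_pu+h(x,u)$, with $h$ analytic, must converge.

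\end{document}
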